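# On the Limits of Resilience Against Collusion in Singleton Congestion Games with Monotone Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a singleton congestion game in which each agent has her own set of accessible resources and all resources share a cost function $g$. For strictly increasing $g$, Caskurlu, Ekici and Kizilkaya proved that some Pareto efficient Nash equilibrium is a partition equilibrium, for any given partition of the agents. We study how far this guarantee extends to other monotone $g$. For nonincreasing $g$, it holds if and only if $g(2)=g(3)=\cdots$. For strictly decreasing $g$, such as fair cost sharing, it holds for coalitions of size at most two and fails for size three. With larger coalitions there may be no Nash equilibrium that is a partition equilibrium, and deciding whether there is one is NP-hard. For nondecreasing $g$, the guarantee fails, and existence is NP-hard to decide, whenever a value other than $g(1)$ is taken at least three but finitely many times.

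## 1 Introduction

In a singleton congestion game, each agent picks one of the resources accessible to her and pays a cost that depends on how many agents pick it. The cost may rise with every additional user, as when robots crowd a cell. It may rise in steps, as when a server handles requests in batches. It may also fall, as when $k$ users of a facility pay $1/k$ each. In all these cases there is a strong equilibrium, that is, an outcome from which no coalition can make *all* its members better off [9, 11].

Less is known about weakly improving deviations, in which some member gains and no member loses. The strongest guarantee we know of is due to Caskurlu, Ekici and Kizilkaya [3]. It assumes that all resources have the same strictly increasing cost function. The same authors showed that the cost functions cannot in general be allowed to differ [2]. We keep the resources identical and ask whether "strictly increasing" can be relaxed to "monotone", as it can for strong equilibria.

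Our constructions use agents who are indifferent between two resources and move to help a partner. The move hurts other coalitions, and their responses eventually recreate the opportunity for such a move. A cycle of deviations alone does not exclude a stable outcome elsewhere, so in each construction we rule out every outcome.

**Our Results.** Given a partition of the agents into coalitions, we consider the three axioms of [3]:

- **(A1)** The outcome is a **Nash equilibrium**: no single agent can improve.
- **(A2)** The outcome is **Pareto efficient**: the set of all agents has no weakly improving deviation.
- **(A3)** The outcome is a **partition equilibrium**: no coalition of the partition has a weakly improving deviation.

Call a cost function $g$ *safe* if the axioms can be met together, for every partition, in every game whose resources all have cost function $g$. By [3, Theorem 1], strictly increasing functions are safe. We prove the following.

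1. A nonincreasing $g$ is safe if and only if $g(2)=g(3)=\cdots$ (Theorem 1).
2. For strictly decreasing $g$, the guarantee holds for coalitions of size at most two, and this bound is sharp. A game with eleven agents and two coalitions of size three has no outcome satisfying **A2** and **A3** (Theorem 2).
3. For strictly decreasing $g$, giving up efficiency does not restore existence. Axioms **A1** and **A3** are compatible for coalitions of size at most three, but not in general (Theorem 3).
4. A nondecreasing $g$ is unsafe if it takes a value other than $g(1)$ at least three but finitely many times. Six resources suffice to make **A2** and **A3** incompatible (Theorem 4). This covers the batch cost $\lceil k/b\rceil$ for every $b\ge3$.
5. For each fixed $g$ as in item 3 or 4, it is NP-hard to decide whether the three axioms can be met (Theorem 5).

Our classification of nondecreasing functions is not complete. The remaining cases are described at the end of Section 3.

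**Related Work:** Feldman and Tennenholtz [4] introduced partition equilibria in resource selection games, where every agent can access every resource. For strictly increasing costs, these games always have an outcome satisfying **A1** and **A3** [1]. Hoefer et al. [8] generalized this to coalitions given by a social network. Adding **A2** can destroy existence, as shown in [2] by a game with three different cost functions and 14052 agents. Whether **A2** and **A3** alone are compatible in those games is asked in [3]. Our examples use restricted access and other cost functions, so they do not answer that question.

A different model lets each coalition minimize its total cost [5, 10]. Kuniavsky and Smorodinsky [10] found a boundary between pairs and triples in that model, for increasing costs and full access. There a coalition may sacrifice a member, which is not allowed here.

We borrow several tools. Our positive results use the lexicographic argument of Harks, Klimm and Möhring [7] and the potential for linear costs of Fotakis, Kontogiannis and Spirakis [5], which was applied to partition equilibria in [8]. They also use the idea from [3, 8] of breaking ties by how coalitions are spread over the resources. Agents who never move and only shift the costs appear in [8].

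Section 2 gives the model and three lemmas, and Section 3 gives the theorems. The proofs of the lemmas and the two reductions are in the Appendix.

## 2 The Model and the Preliminaries

Fix a function $g:\{1,2,\dots\}\to\mathbb R$. A *$g$-game* $\langle N,M,f\rangle$ consists of:

- a set $N$ of $n$ agents;
- a finite set $M$ of resources;
- for each $i\in M$, the set $f_i\subseteq N$ of agents with access to $i$, where every agent has access to some resource.

An *allocation* $a$ places every agent on one resource accessible to her. We write $a_i$ for the set of agents on $i$ and call $|a_i|$ the *load* of $i$. Each agent in $a_i$ has load $|a_i|$ and pays $g(|a_i|)$.

A nonempty set $c\subseteq N$ *blocks* $a$ if its members can change their resources, with all other agents staying put, so that no member pays more and some member pays less. Let $C$ be a partition of $N$. Allocation $a$ satisfies **A1** if no singleton blocks it, **A2** if $N$ does not block it, and **A3** if no $c\in C$ blocks it.

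We use the following conventions.

- A resource $i$ is *full* if $a_i=f_i$.
- An agent is *fixed* on a resource if she has access to no other. Otherwise she is *mobile*.
- A *retreat of level $\ell$* for an agent is an additional resource, accessible only to her and to $\ell-1$ additional fixed agents. Her load on it is always $\ell$.
- Every agent who is not placed in a named coalition forms a singleton of $C$.

**Example 1.** Suppose $g(q)<g(q+1)=g(q+2)$. Two resources have $q$ and $q+1$ fixed agents, and one mobile agent has access to both. The most balanced allocation, which is the one selected in [3], puts her on the first resource. It violates **A2**, because moving her to the second resource helps $q$ agents and hurts nobody. So ties defeat this selection rule, although the game does have an allocation satisfying all three axioms. ◇

The first two lemmas are the positive results against which our counterexamples are measured. Lemma 1(b) is a slight extension of the theorem of [3], which is the case $q=1$.

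**Lemma 1.** *The function $g$ is safe if*

*(a) $g(1)\ge g(2)=g(3)=\cdots$, or*

*(b) $g(1)=\cdots=g(q)<g(q+1)<g(q+2)<\cdots$ for some $q\ge1$.*

**Lemma 2.** *Consider a $g$-game and a partition $C$.*

*(a) If $g$ is strictly decreasing or nondecreasing, and every coalition has at most two members, then some allocation satisfies **A1**, **A2** and **A3**.*

*(b) If $g$ is strictly decreasing and every coalition has at most three members, then some allocation satisfies **A1** and **A3**.*

**Lemma 3.** *If $g$ is strictly decreasing and every resource has a fixed agent, then every allocation satisfies **A2**.*

## 3 The Main Results

We begin with the classification of nonincreasing cost functions. We then look more closely at strictly decreasing functions, and finally at nondecreasing ones.

**Theorem 1.** *A nonincreasing function $g$ is safe if and only if $g(2)=g(3)=\cdots$. For every other nonincreasing $g$, there is a $g$-game and a partition with two non-singleton coalitions such that no allocation satisfies **A2** and **A3**.*

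*Proof.* Sufficiency is Lemma 1(a). If the condition fails, there is a $k\ge3$ such that $g(k)<g(j)$ for all $j<k$. Take the disjoint coalitions
$$c=\{x_1,\dots,x_k\},\qquad d=\{y\}\cup Z_1\cup Z_2,$$
where $Z_1$ and $Z_2$ are disjoint sets of $k-1$ further agents each. Each of $x_3,\dots,x_k$ has a retreat of level $k$. The other resources are as follows, with $i\in\{1,2\}$.

| Resource | Agents with access |
|---|---|
| $H$ | $x_1,\dots,x_k$ |
| $Y$ | $x_1$, $y$, and $k-2$ additional fixed agents |
| $D_i$ | $x_2$ and $Z_i$ |
| $B_i$ | $y$ and $Z_i$ |

Every resource is accessible to exactly $k$ agents. Call an agent *happy* if her resource is full. A happy agent pays $g(k)$, and every other agent pays more.

Suppose that $a$ satisfies **A2** and **A3**. All members of $c$ are happy, since otherwise $c$ blocks by moving to $H$.

**Case 1: $H$ is not full.** Then no member of $c$ is on $H$. Since $x_1$ and $x_2$ are happy, $Y$ is full and so is some $D_i$. Let $j=3-i$. Resource $D_j$ lacks $x_2$ and resource $B_j$ lacks $y$, so the members of $Z_j$ are unhappy.

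Let $y$ and all of $Z_j$ go to $B_j$. Agent $y$ stays happy, $Z_i$ is unaffected, and $Z_j$ becomes happy. So $d$ blocks $a$, contradicting **A3**.

**Case 2: $H$ is full.** Choose $j$ such that $y$ is not on $B_j$, and let $i=3-j$. Put $x_1$ and $y$ on $Y$, put $x_2$ and $Z_i$ on $D_i$, and put $x_3,\dots,x_k$ on their retreats.

The loads of $D_j$ and $B_j$ do not change, so $Z_j$ is unaffected. Every other agent is now happy. This includes the $k-2\ge1$ fixed agents of $Y$, who were unhappy before. This contradicts **A2**. ∎

For strictly decreasing costs, a variant of this game needs only coalitions of size three.

**Theorem 2.** *Let $g$ be strictly decreasing. If all coalitions have at most two members, some allocation satisfies **A1**, **A2** and **A3**. On the other hand, there is a $g$-game with eleven agents, partitioned into two triples and five singletons, in which no allocation satisfies **A2** and **A3**.*

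*Proof.* The first claim is part of Lemma 2(a). For the second, take $c=\{x_1,x_2,x_3\}$, $d=\{y,z_1,z_2\}$ and singletons $p_1,p_2,r,u,v$. There are ten resources, with $i,j\in\{1,2\}$.

| Resource | Agents with access |
|---|---|
| $H$ | $x_1,x_2,x_3$ |
| $Y$ | $x_1,y,r$ |
| $D_i$ | $x_2,u,z_i$ |
| $E_j$ | $x_3,v,p_j$ |
| $B_{ij}$ | $y,z_i,p_j$ |

Suppose that $a$ satisfies **A2** and **A3**, and again call an agent happy if her resource is full. As before, all members of $c$ are happy.

**Case 1: $H$ is not full.** Then $Y$, one of $D_1,D_2$, and one of $E_1,E_2$ are full. They hold all agents except some $z_i$ and some $p_j$. Each of these two is alone unless both are on $B_{ij}$, so **A2** puts both on $B_{ij}$.

Now let $y$ move to $B_{ij}$. She stays happy, $z_i$ becomes happy, and $z_{3-i}$ is unaffected. This contradicts **A3**.

**Case 2: $H$ is full.** The only other resources that can be full are the $B_{ij}$. At most one of them is full, since each requires $y$. Hence some $z_i$ and some $p_j$ have load at most two.

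Put these two agents on $B_{ij}$, and fill $Y$, $D_{3-i}$ and $E_{3-j}$ with the other nine. Nobody loses, and $r$ gains. This contradicts **A2**. ∎

Both proofs depend on Pareto efficiency. The next theorem shows that dropping it does not suffice. For strictly decreasing costs, a partition equilibrium always exists, by the potential of [5] (identity (1) in the Appendix). A Nash equilibrium always exists as well. Yet the two sets of equilibria can be disjoint.

**Theorem 3.** *Let $g$ be strictly decreasing. If all coalitions have at most three members, some allocation satisfies **A1** and **A3**. On the other hand, there is a $g$-game in which no allocation satisfies **A1** and **A3**. In this game each agent has access to at most two resources, and there are three non-singleton coalitions, each with at most twelve members.*

*Proof.* The first claim is Lemma 2(b). For the second, take resources $R_0,R_1,R_2,T$, with indices modulo 3. The mobile agents are the following.

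| Agents | Number | Accessible resources |
|---|---|---|
| $e_i$ | one for each $i$ | $R_{i-1}$ and $R_i$ |
| $K_0,K_1,K_2$ | $1,\ 2,\ 5$ | for a member of $K_i$: $R_i$ and her own retreat of level 13 |
| $V$ | 4 | $R_2$ and $T$ |
| $W$ | 2 | $R_0$ and $T$ |
| $S$ | 7 | $R_0$ and her own retreat of level 10 |

The resources $R_0,R_1,R_2,T$ have $1,9,2,7$ fixed agents, respectively. Each of the four is then accessible to exactly 13 agents, so 13 is the best possible load. Let $o_i$ be one of the fixed agents of $R_i$. The coalitions are
$$c_0=\{o_0,e_0\}\cup K_0\cup W\cup S,\qquad c_1=\{o_1,e_1\}\cup K_1,\qquad c_2=\{o_2,e_2\}\cup K_2\cup V.$$

Suppose that $a$ satisfies **A1** and **A3**. Then two statements hold for every $i$.

**(S1)** *If $R_i$ is not full, it holds no member of $K_i$.* Such a member would gain by moving to her retreat.

**(S2)** *If $e_{i+1}$ is on $R_i$, then $R_i$ is full.* All members of $c_i$ have access to $R_i$, and $e_{i+1}$ is the only mobile agent outside $c_i$ who does. So if $R_i$ were not full, $c_i$ could fill it. Every member would get load 13, and $o_i$ would gain.

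**Step 1: $R_2$ is not full.** Suppose it is. Then it holds $e_0$, $e_2$ and $V$. Hence neither $R_0$ nor $R_1$ is full, and $T$ has load at most 9. By (S2), $e_1$ is on $R_1$, and by (S1) her load is 10.

Suppose some member of $W\cup S$ is not on $R_0$, and let all such members move there. The load of $R_0$ rises to 10. Those coming from retreats keep their load, those coming from $T$ gain, and those already on $R_0$, including $o_0$, gain. The rest of $c_0$ is unaffected. So $c_0$ would block $a$.

Therefore all of $W\cup S$ is on $R_0$. But then $e_1$ gets load 11 by moving to $R_0$, contradicting **A1**.

**Step 2: $e_0$ is on $R_0$, all of $V$ is on $T$, and $R_1$ is full.** By Step 1 and (S2), $e_0$ is on $R_0$. By (S1), the load of $R_2$ is at most $2+1+4=7$. A member of $V$ gets at least 8 on $T$, so all of $V$ is on $T$. Agent $e_2$ would now have load 3 on $R_2$ and gets at least 10 on $R_1$. So she is on $R_1$, and $R_1$ is full by (S2).

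**Step 3: the contradiction.** Since $e_1$ is on $R_1$, resource $R_0$ is not full. By (S1), its load is at most $1+1+2+7=11$. A member of $W$ gets at least $7+4+1=12$ on $T$, so all of $W$ is on $T$.

The load of $R_0$ is therefore at most 9, so all members of $S$ are on their retreats. This leaves $e_0$ with load 2 on $R_0$, while she would get 3 on $R_2$. This contradicts **A1**. ∎

We turn to nondecreasing costs. Ties at the lowest value are harmless by Lemma 1(b). A single run of three equal values elsewhere, followed by a higher value, destroys the guarantee.

**Theorem 4.** *Let $g$ be nondecreasing, and suppose that for some $q\ge1$ and $b\ge3$,*
$$g(q)<g(q+1)=\cdots=g(q+b)<g(q+b+1).$$
*Then there is a $g$-game with six resources in which no allocation satisfies **A2** and **A3**. In this game each agent has access to at most two resources, and there are three non-singleton coalitions, each with $b+2$ members.*

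*Proof.* Take resources $H_i$ and $D_i$, with indices modulo 3, each with $q$ fixed agents. Let $o_i$ be a fixed agent of $H_i$. For each $i$ there are the following mobile agents:

- an agent $x_i$ with access to $H_i$ and $H_{i+1}$;
- a set $U_i$ of $b-1$ agents with access to $H_i$ and $D_i$;
- an agent $v_i$ with access to $H_i$ and $D_{i+1}$.

The coalitions are $c_i=\{o_i,x_i,v_i\}\cup U_i$.

Call a resource *clean* if its load is $q$, and *overloaded* if its load exceeds $q+b$. On any other resource, the cost is $g(q+1)$. This is the least that a mobile agent can pay. Since every resource has fixed agents, we obtain:

$(\ast)$ *If $a$ has no overloaded resource, then $\bar a$ Pareto dominates $a$ if and only if $\bar a$ has no overloaded resource and its set of clean resources strictly contains that of $a$.*

Suppose that $a$ satisfies **A3**. We show that it violates **A2**.

**Step 1: no resource is overloaded.** Only $b$ mobile agents have access to $D_i$, so $D_i$ is never overloaded. An overloaded $H_i$ holds at least four mobile agents, and hence a member of $U_i\cup\{v_i\}$. Let her move to her other resource. She gains, and the members of $c_i$ who stay on $H_i$ do not lose. Any members of $c_i$ at her destination are mobile and still pay $g(q+1)$. So $c_i$ would block $a$.

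**Step 2: at most one resource is clean.** Two resources cannot both be clean if they are the two options of one agent. This excludes the pairs $\{H_i,H_{i+1}\}$, $\{H_i,D_i\}$ and $\{H_i,D_{i+1}\}$. The other six pairs are of two kinds:

- If $D_i$ and $H_{i+1}$ are clean, then $U_i\cup\{x_i\}$ is on $H_i$.
- If $D_i$ and $D_{i+1}$ are clean, then $U_i\cup\{v_i\}$ is on $H_i$.

In either case, by Step 1, these $b$ members of $c_i$ are the only mobile agents on $H_i$. Let them all move to the two clean resources. They still pay $g(q+1)$. Resource $H_i$ becomes clean, so $o_i$ gains. The remaining member of $c_i$ is unaffected. So $c_i$ would block $a$.

**Step 3: $a$ is Pareto dominated.** For each $i$, let $a^i$ place the mobile agents as follows.

| $H_i$ | $H_{i+2}$ | $D_{i+1}$ | $D_{i+2}$ |
|---|---|---|---|
| $U_i,\ x_i$ | $x_{i+1},\ x_{i+2},\ v_{i+2}$ | $U_{i+1},\ v_i$ | $U_{i+2},\ v_{i+1}$ |

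Since $b\ge3$, no resource is overloaded in $a^i$. Its clean resources are $D_i$ and $H_{i+1}$. Each of the six resources lies in one of these three pairs. By Steps 1 and 2 and $(\ast)$, some $a^i$ Pareto dominates $a$. ∎

In the settings of Theorems 3 and 4, one cannot even recognize efficiently the games in which the axioms can be met, unless $\mathrm P=\mathrm{NP}$. The input below is a $g$-game together with a partition, and $g$ is fixed.

**Theorem 5.** *(a) If $g$ is strictly decreasing, it is NP-hard to decide whether some allocation satisfies **A1** and **A3**.*

*(b) If $g$ is as in Theorem 4, it is NP-hard to decide whether some allocation satisfies **A2** and **A3**.*

*In both cases it is also NP-hard to decide whether some allocation satisfies all three axioms.*

The proof is in the Appendix.

Theorem 1, Theorem 4 and Lemma 1(b) decide the safety of every monotone function outside one family. This family consists of the nondecreasing functions that repeat some value above $g(1)$, and for which each such repeated value is taken exactly twice or infinitely often. Examples are $\lceil k/2\rceil$ and $\min\{k,2\}$. We do not know whether these are safe, although Lemma 2(a) covers them for coalitions of size at most two. We also do not know the least coalition size at which **A1** and **A3** can conflict for strictly decreasing costs. By Theorem 3, it lies between four and twelve.

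## Appendix

Two distinct agents in the same coalition of $C$ are called *mates*.

***Missing Proof of Lemma 1:***

(a) If $g$ is constant there is nothing to prove, so let $g(1)>g(2)$. An agent then cares only about not being alone. Call an allocation *optimal* if it maximizes the number of agents who are not alone and, subject to this, the number who share a resource with a mate. An optimal allocation satisfies **A1** and **A2**, since a violation of either would raise the first number.

Suppose some $c\in C$ blocks an optimal allocation $a$, inducing $\bar a$. Choose $a$, $c$ and $\bar a$ so that $a$ and $\bar a$ differ in as few agents as possible. Some $z\in c$ is alone in $a$ and shares a resource $r$ with an agent $y$ in $\bar a$. By **A1**, $a_r\subseteq\{z\}$. So $y$ has moved, and $y\in c$. Let $s$ be her resource in $a$.

Obtain $a'$ from $a$ by placing $y$ and $z$ on $r$. Unless $|a_s|=2$, this raises the first number. So $a_s=\{y,w\}$ for some $w$, and the first number is unchanged. If $w\notin c$, the second number rises, which is impossible.

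Hence $w\in c$, and $a'$ is also optimal. Agent $w$ is alone in $a'$. She is not alone in $a$, and hence not in $\bar a$. Agents $y$ and $z$ are not alone in $\bar a$, and all other agents pay the same in $a'$ as in $a$. So $c$ blocks $a'$, inducing $\bar a$. But $a'$ and $\bar a$ differ in fewer agents, a contradiction.

(b) Choose $a$ to minimize $\sum_i|a_i|^2$ and, subject to this, $\sum_{c\in C}\sum_i|a_i\cap c|^2$. Suppose that $c$ blocks $a$, where $c$ is a singleton, or $N$, or a member of $C$.

Put $\beta=n+1$. The deviation lowers the sum of $\beta^{\text{load}}$ over the members of $c$. Indeed, a member whose load rises ends with load at most $q$ and adds less than $\beta^q$. A member who gains saves at least $\beta^{q+1}-\beta^q=n\beta^q$.

This sum equals $\sum_i\varphi_i(x_i)$, where $x_i$ is the number of members of $c$ on $i$ and $\varphi_i(x)=x\beta^{x+|a_i\setminus c|}$. Each $\varphi_i$ is convex. View each moving agent as an arc between resources. Decompose the arcs into cycles and into paths that lead from a resource whose load falls to one whose load rises. By convexity, the total change in the sum is at least the sum of the changes caused by the paths taken one at a time. So some path, say from $h$ to $l$, lowers the sum on its own. With $x_h$ and $x_l$ taken at $a$, this reads
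$$\beta^{|a_l|}\bigl(n(x_l+1)+1\bigr)<\beta^{|a_h|-1}(nx_h+1).$$
The left side is at least $\beta^{|a_l|+1}$ and the right side is less than $\beta^{|a_h|+1}$. Hence $|a_l|\le|a_h|-1$.

If $|a_l|\le|a_h|-2$, the path lowers $\sum_i|a_i|^2$. If $|a_l|=|a_h|-1$, the inequality gives $x_l\le x_h-2$. This is impossible when $c$ is a singleton or $N$. When $c\in C$, the path preserves the first objective and lowers the second. Each case contradicts the choice of $a$. ∎

***Missing Proof of Lemma 2:***

Let $\Lambda_c(a)=\sum_i|a_i\cap c|\,|a_i|$ be the total load of the members of $c$. Since $(x+y)^2+x^2=2x(x+y)+y^2$, any change in which only members of $c$ move satisfies the potential identity of [5]:
$$\Delta\sum_i|a_i|^2+\Delta\sum_i|a_i\cap c|^2=2\,\Delta\Lambda_c. \tag{1}$$

(a) *Strictly decreasing $g$.* Choose $a$ to maximize $\sum_i|a_i|^2$ and, subject to this, the number of pairs of mates who share a resource. The sum equals $\Lambda_N(a)$, which gives **A2**. Identity (1) for singletons gives **A1**.

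If a pair $c\in C$ blocks $a$, the right side of (1) is at least 2. The second term on the left is at most 2, with equality only if the pair comes together. So the first objective rises, or it stays the same and the second rises. This is a contradiction.

*Nondecreasing $g$.* Sort the agents' costs from largest to smallest. Choose $a$ to minimize this list lexicographically and, subject to this, to minimize the number of pairs of mates who share a resource. Then **A2** holds, and so does the following statement:

$(\dagger)$ *No change lowers some agent's cost from a value $\alpha$ while every agent whose cost rises ends below $\alpha$.*

In particular, **A1** holds. Suppose that $\{x,y\}\in C$ blocks $a$ and that $y$ gains.

Suppose first that both move, and let $\alpha$ be the old cost of $y$. By **A1**, $y$ moves to the resource $r$ that $x$ leaves. So $g(|a_r|)<\alpha$, and the new cost of $x$ is at most $g(|a_r|)$. Every agent whose cost rises is on the new resource of $x$. This contradicts $(\dagger)$.

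So only one agent moves. By **A1**, it is $x$, her cost is unchanged, and she leaves the resource of $y$. Let $k$ be the load of that resource and let $l$ be her destination. Then $g(k-1)<g(k)=g(|a_l|+1)$, so $|a_l|\ge k-1$. If $|a_l|\ge k$, nobody on $l$ loses, contradicting **A2**. If $|a_l|=k-1$, the sorted list is unchanged and one pair fewer shares a resource. This contradicts the choice of $a$.

(b) Call a coalition of size three *gathered* if its members are all on one resource. Let $\gamma(a)$ be the number of gathered coalitions, and put
$$Q(a)=\tfrac12\sum_i|a_i|^2+\tfrac12\sum_{c\in C}\sum_i|a_i\cap c|^2-\gamma(a).$$
By (1), $\Delta Q=\Delta\Lambda_c-\Delta\gamma$ when only members of $c\in C$ move. Consider two kinds of steps.

- In a *selfish step*, one agent moves and gains. If she leaves $\lambda$ mates and joins $\mu$ mates, then $\Delta\Lambda_c\ge1-\lambda+\mu$. Moreover, $\gamma$ falls if $\lambda=2$ and rises only if $\mu=2$. Hence $\Delta Q\ge0$, with equality only if $\lambda\ge1$ and $\mu=0$.
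- In a *blocking step*, some $c\in C$ makes a weakly improving deviation. Then $\Delta\Lambda_c\ge1$. Hence $\Delta Q\ge0$, with equality only if $\Delta\Lambda_c=1$ and $c$ changes from not gathered to gathered.

Start at a maximizer of $Q$ and take steps while any exist. Every step has $\Delta Q=0$. We claim that each coalition makes at most one blocking step.

Suppose that $c$ gathers on $h$ in a blocking step and makes its next blocking step from allocation $a$. Every selfish step in between leaves a mate behind, so some member of $c$ is on $h$ in $a$. All members have access to $h$, and $c$ is not gathered in $a$. The next step gathers $c$ at some load $k$ with $\Delta\Lambda_c=1$. So the members' loads in $a$ are $k,k,k-1$.

If $|a_h|=k$, a member outside $h$ has a selfish step to $h$ with $\mu\ge1$, which raises $Q$. If $|a_h|=k-1$, the other two members have load $k$. If they share a resource, moving both to $h$ gives $\Delta Q=3$. If they do not, moving one to $h$ gives $\Delta Q=1$. Each case contradicts the maximality of $Q(a)$, which proves the claim.

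So there are finitely many blocking steps. Selfish steps raise $\sum_i|a_i|^2$, and therefore the process ends. Its last allocation satisfies **A1** and **A3**. ∎

***Missing Proof of Lemma 3:***

Suppose nobody pays more in $\bar a$ than in $a$. The fixed agents force $|\bar a_i|\ge|a_i|$ for every $i$, so all loads are equal. Then $\Lambda_N(\bar a)=\Lambda_N(a)$. Since no agent's load falls, no agent's load rises. ∎

***Missing Proof of Theorem 5:***

We reduce from Exact Cover by 3-Sets, which is NP-complete [6]. An instance consists of a finite set $\Omega$ and a family $\mathcal F$ of three-element subsets. The question is whether some subfamily partitions $\Omega$. In each reduction, an exact cover yields an allocation satisfying all three axioms, and the two named axioms yield an exact cover. Both constructions take polynomial time.

**(a) Construction.** For each $\omega\in\Omega$, take a copy of the game and coalitions of Theorem 3. In this copy, choose a fixed agent of $R_1$ other than $o_1$ and call her $z_\omega$. For each $F\in\mathcal F$, add a resource $X_F$ accessible to:

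- the three agents $z_\omega$ with $\omega\in F$;
- one new fixed agent;
- nine new agents, each with a retreat of level 13.

The best possible load is still 13.

*From an allocation to a cover.* Suppose $a$ satisfies **A1** and **A3**. If some $z_\omega$ were on $R_1$, the proof of Theorem 3 would apply to her copy and give a contradiction. So every $z_\omega$ is on some $X_F$. If $X_F$ is not full, its nine agents with retreats are on those retreats, and its load is at most 4. Since $z_\omega$ gets at least 9 on $R_1$, her resource $X_F$ is full. The sets $F$ with $X_F$ full therefore partition $\Omega$.

*From a cover to an allocation.* Fill $X_F$ for each $F$ in the cover. For every other $F$, put its nine agents on their retreats. In each copy, fill $R_0$, put $V$ on $T$, put $e_2$ on $R_1$, and put $K_1$ and $K_2$ on their retreats.

Then $e_2$ has load 9, the members of $V$ have load 11, and all other mobile agents have load 13. So does $o_0$. It remains to exclude blocking by a subset of $c_1$ or of $c_2$. Under such a deviation, $R_1$ lacks $z_\omega$ and $R_2$ lacks $e_0$, so neither reaches load 13. Hence $e_1$, $K_1$ and $K_2$ do not move. Agent $e_2$ and the members of $V$ can only move to $R_2$, where the load would be at most 7. So nobody moves, and **A1** and **A3** hold. Lemma 3 gives **A2**.

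**(b) Construction.** For each $\omega\in\Omega$, take a copy of the game and coalitions of Theorem 4. Add a resource $P_\omega$ with $q+b-1$ fixed agents, and an agent $z_\omega$ with access to $P_\omega$ and to $H_0$ of this copy. For each $F\in\mathcal F$, add a resource $X_F$ with $q$ fixed agents. For each $\omega\in F$, add an agent $t_{F,\omega}$ with access to $X_F$ and $P_\omega$.

Statement $(\ast)$ holds in this game as well. No $X_F$ can be overloaded, and $P_\omega$ is overloaded exactly when it holds at least two mobile agents.

*From an allocation to a cover.* Suppose $a$ satisfies **A2** and **A3**. An overloaded $P_\omega$ would hold some $t_{F,\omega}$, who forms a singleton of $C$ and would gain by moving to $X_F$. Step 1 of Theorem 4 still applies, because at most three mobile agents outside $U_i\cup\{v_i\}$ have access to $H_i$. So no resource is overloaded. By Step 2 of that proof, at most one of the six resources of each copy is clean.

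The sets $F$ with $X_F$ clean are disjoint, since a common element $\omega$ would overload $P_\omega$. Suppose some $\omega$ lies in none of them. Put every $t_{F,\omega}$ on its resource $X_F$, which is not clean, and put $z_\omega$ on $P_\omega$. Rearrange the copy of $\omega$ as a suitable $a^i$, as in Step 3 of Theorem 4. By $(\ast)$, this contradicts **A2**. So these sets partition $\Omega$.

*From a cover to an allocation.* Put $t_{F,\omega}$ on $P_\omega$ if $F$ is in the cover, and on $X_F$ otherwise. In each copy, put $x_0$ and $z_\omega$ on $H_0$, and put $x_1$ and $x_2$ on $H_2$. Put each $U_i$ on $D_i$ and each $v_i$ on $D_{i+1}$. No resource is overloaded. The clean resources are the copies of $H_1$ and the $X_F$ of the cover.

Every mobile agent pays her least possible cost, so **A1** holds. Coalition $c_i$ could block only by lowering the cost of $o_i$. But $H_1$ is already clean, $H_0$ holds $z_\omega\notin c_0$, and $H_2$ holds $x_1\notin c_2$. So **A3** holds.

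Finally, consider any allocation without overloaded resources in which all these clean resources remain clean. Each $P_\omega$ holds the agent $t_{F,\omega}$ of the cover. Hence every other $t_{F',\omega}$ is on $X_{F'}$, and $z_\omega$ is on $H_0$. Since $H_1$ is clean, $x_0$ is on $H_0$, $x_1$ is on $H_2$, $U_1$ is on $D_1$, and $v_1$ is on $D_2$. If $D_0$ were clean, $H_0$ would hold the $b+1$ mobile agents $U_0\cup\{x_0,z_\omega\}$ and be overloaded. So no further resource is clean, and $(\ast)$ gives **A2**. ∎
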